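# How Many Domains Does a Meta-Learned Reward Model Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Out-of-distribution (OOD) preference learning trains one reward model (RM) on several domains by bilevel optimization, then uses it to fine-tune a policy on a new domain that has no preference data. We determine how many training domains this requires. For every class of rewards and every family of domains, the minimax excess preference loss equals, up to logarithmic factors, an explicit Rademacher complexity of *linear* statistics of the reward weights. Nonlinear fine-tuning in any dimension is thus essentially no harder than estimating a weighted mean. Minimizing the bilevel objective attains this rate, and no other method improves on it by more than logarithmic factors. For unrestricted rewards we find the rate up to absolute constants: it is set by the overlap of the domains. We also characterize the regret when the domains are chosen by an adversary.

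## 1 Introduction

Preference data are expensive, so an RM is most useful when it transfers to domains on which it was not trained. Jia [1] proposed to meta-learn such an RM. In each domain a policy is fitted by reward-weighted maximum likelihood, and the shared reward is tuned so that these policies agree with human comparisons. That work bounds the gradient norm reached by the algorithm and reports gains on held-out domains. It leaves open when a reward fitted on $N$ domains works on the next one.

Existing theory does not settle this. General bounds for meta-learning [2] and bilevel tuning [3,4] pay for the capacity of the learned object, and stability bounds [5] deteriorate with the number of outer iterations. The closest result is that of Dwork, Hu and Shao [6], who characterize the number of domains needed to learn one classifier; see [7] for adversarial domains. Their classifier is used without adaptation, so its loss is linear in the domain distribution. A reward acts only through the solution of a high-dimensional optimization problem. Vector contraction [8] does not directly remove this nonlinearity, because the statistic that determines the solution is a gradient evaluated at the solution itself.

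We show that the nonlinearity is nevertheless almost free. Our contributions are as follows.

- **A characterization for all reward classes and domain families.** Theorem 1 determines the minimax OOD risk up to logarithmic factors. The upper bound has no dependence on the policy dimension and extends to finite-step fine-tuning of nonconvex policies. The lower bound covers methods that use no RM at all.
- **The exact rate for unrestricted rewards.** Theorem 2 shows that even the class of all bounded rewards generalizes when the domains overlap, with one comparison per domain. The bounds match up to absolute constants.
- **Generalization without a meta-distribution.** Theorem 3 determines the regret against the globally best reward on arbitrary sequences of domains, up to one logarithm.

The results are statistical. We do not claim that the bilevel objective can be minimized efficiently.

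## 2 Preliminaries

**Notations.** The letters $c,C$ denote positive absolute constants that may change from line to line. Norms are Euclidean, $\varepsilon_i$ are independent uniform signs, and $g$ is a standard Gaussian vector. For a bounded set $U$, let
$$\mathrm{Rad}(U)=\mathbb E\sup_{u\in U}\langle\varepsilon,u\rangle,\qquad \omega(U)=\mathbb E\sup_{u\in U}\langle g,u\rangle .$$
Let $\mathrm{Pack}(U,\gamma)$ be the largest size of a subset with pairwise distances at least $\gamma$.

**Rewards and domains.** Let $Z$ be the finite set of prompt–response pairs that can occur as demonstrations. No constant depends on $|Z|$. We identify a reward $r$ with its weight $w=\exp(r/\beta)$. A *reward class* is a nonempty closed set $\mathcal W\subseteq[b,B]^Z$, where $0\le b<B$. A *domain family* is a nonempty set $\mathcal P$ of distributions on $Z$.

**Bilevel preference learning.** A task $T=(P,\Theta,\pi,\Omega,Q)$ consists of a domain $P\in\mathcal P$, a compact convex parameter set $\Theta$ of any finite dimension, a policy $\pi_\theta$, a regularizer $\Omega$, and a distribution $Q$ of comparisons $(x,y\succ y')$. The policy may also be defined on pairs outside $Z$. Write $\ell(\theta;x,y)=-\log\pi_\theta(y|x)$, and let $\sigma$ be the logistic function. Following [1], the inner and outer objectives are
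$$F_T(w,\theta)=\Omega(\theta)+\mathbb E_{z\sim P}[w(z)\,\ell(\theta;z)],\qquad \theta_T(w)=\arg\min_{\theta\in\Theta}F_T(w,\theta),$$
$$f_T(\theta)=-\mathbb E_Q\log\sigma\big(\log\pi_\theta(y|x)-\log\pi_\theta(y'|x)\big),\qquad h_T(w)=f_T(\theta_T(w)).$$

**Problem setting.** Tasks $T_1,\dots,T_N$ are drawn independently from an unknown meta-distribution under which the losses are integrable. Put
$$\mathbf L(w)=\mathbb E\,h_T(w),\qquad \widehat{\mathbf L}(w)=\frac1N\sum_{i=1}^N h_{T_i}(w),\qquad \Delta_N=\sup\,\mathbb E\sup_{w\in\mathcal W}\big(\mathbf L(w)-\widehat{\mathbf L}(w)\big).$$
The outer supremum is over meta-distributions whose tasks satisfy the assumptions of §3.1. Any $\hat w\in\mathcal W$, however it was found, satisfies $\mathbb E\,\mathbf L(\hat w)\le\mathbb E\,\widehat{\mathbf L}(\hat w)+\Delta_N$. In particular, a minimizer of $\widehat{\mathbf L}$ has excess risk $\mathbb E\,\mathbf L(\hat w)-\min_{\mathcal W}\mathbf L\le\Delta_N$.

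Let $\mathcal E_N$ be the minimax excess risk over learners that output a reward in $\mathcal W$. Let $\mathcal E_N^{\rm any}\le\mathcal E_N$ be the same quantity when the learner may output any rule mapping the test task's $(P,\Theta,\pi,\Omega)$ to a point of $\Theta$. The benchmark is $\min_{\mathcal W}\mathbf L$ in both cases.

Replacing $Q$ by one sampled comparison gives another task with the same expected loss. Our upper bounds therefore need only **one comparison per domain**, while our lower bounds hold even when $Q$ is revealed. We first treat the training distributions $P$ as known. Proposition 2 replaces them by samples.

## 3 Generalization of Meta-Learned Rewards

### 3.1 Assumptions and Linear Probes

**Assumption 1.** The functions $\Omega$ and $\ell(\cdot;x,y)$ are continuously differentiable near $\Theta$, and $\|\nabla\ell(\theta;x,y)\|\le M$ for all $\theta\in\Theta$ and all $(x,y)$.

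**Assumption 2.** For every $z\in Z$, the function $\ell(\cdot;z)$ is convex and $\Omega+b\,\ell(\cdot;z)$ is $\mu$-strongly convex on $\Theta$.

These cover the strongly convex losses of [1], where $\Omega=0$, as well as softmax-linear policies with weight decay. They make $f_T$ a $2M$-Lipschitz function, and make $F_T(w,\cdot)$ $\mu$-strongly convex for every $w\in[b,B]^Z$. We write $\Gamma=M^2/\mu$.

A *probe* is a linear functional $a(w)=\mathbb E_{z\sim P}[w(z)\psi(z)]$ with $P\in\mathcal P$ and $\psi:Z\to[-1,1]$. The *probe complexity* of $(\mathcal W,\mathcal P)$ is
$$\mathfrak R_N=\frac1N\sup_{a_1,\dots,a_N}\mathbb E\sup_{w\in\mathcal W}\sum_{i=1}^N\varepsilon_i\,a_i(w).$$
It involves no policy and no inner optimization.

### 3.2 Arbitrary Reward Classes

**Theorem 1.** *Under Assumptions 1 and 2, for every $\mathcal W$, $\mathcal P$ and $N$,*
$$\frac{\Gamma\,\mathfrak R_N}{16}\ \le\ \mathcal E_N\ \le\ \Delta_N\ \le\ C\,\Gamma\,\mathfrak R_N\log^{3/2}\frac{2NB}{\mathfrak R_N},\qquad\qquad \mathcal E_N^{\rm any}\ \ge\ \frac{c\,\Gamma\,\mathfrak R_N}{\log(2N)} .$$
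*The upper bound is read as $0$ if $\mathfrak R_N=0$.*

*Suppose instead that $\theta_T(w)$ is the result of $D$ projected gradient steps of size $\alpha$ on $F_T(w,\cdot)$, from a starting point independent of $w$, and that $\nabla_\theta F_T(w,\cdot)$ is $L$-Lipschitz. Then the upper bound holds without Assumption 2, with $\Gamma=M^2\alpha De^{\alpha DL}$.*

*Proof.* See Appendix B.

*Remark 1.* The bounds are worst-case over policy models, but hold separately for each pair $(\mathcal W,\mathcal P)$. The lower bounds use a one-parameter softmax policy with weight decay. For given $M$ and $\mu$, no policy model is substantially harder than that one.

### 3.3 Unrestricted Rewards

Let $\varphi$ be any map on $Z$, such as a frozen representation or the identity. Let $\mathcal W_\varphi$ consist of all functions of $\varphi(z)$ with values in $[b,B]$. Define
$$\mathfrak D_N=\sup_{P_1,\dots,P_N\in\mathcal P}\ \frac1N\sum_v\Big(\sum_{i=1}^NP_i(\varphi=v)^2\Big)^{1/2}.$$

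**Theorem 2.** *Under Assumptions 1 and 2, for $\mathcal W=\mathcal W_\varphi$ and every $\mathcal P$ and $N$,*
$$\tfrac1{46}\,\Gamma(B-b)\,\mathfrak D_N\ \le\ \mathcal E_N\ \le\ \Delta_N\ \le\ 4\,\Gamma(B-b)\,\mathfrak D_N .$$

*Proof.* See Appendix C.

*Remark 2.* Let $A_N=\sup\frac1N\sum_v\max_iP_i(\varphi=v)$. This is the best accuracy with which one can guess, from $\varphi(z)$, which of $N$ equally likely domains produced $z$. By Cauchy–Schwarz, $A_N\le\mathfrak D_N\le\sqrt{A_N}$. So unrestricted rewards generalize exactly when a domain classifier must do poorly. This can happen with $N\ll|Z|$ comparisons, when most demonstrations have never appeared in one.

### 3.4 Adversarial Domains

We now drop the meta-distribution. In round $t$ the learner draws $w_t\in\mathcal W$. An adversary who knows the past simultaneously picks a task $T_t$, which is then revealed. Let $\mathcal V_N$ be the minimax value of
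$$\frac1N\,\mathbb E\Big[\sum_{t=1}^Nh_{T_t}(w_t)-\min_{w\in\mathcal W}\sum_{t=1}^Nh_{T_t}(w)\Big].$$
Define $\mathfrak S_N$ like $\mathfrak R_N$, but let $a_i$ depend on $\varepsilon_1,\dots,\varepsilon_{i-1}$.

**Theorem 3.** *Under Assumptions 1 and 2, for every $\mathcal W$, $\mathcal P$ and $N$,*
$$\tfrac12\,\Gamma\,\mathfrak S_N\ \le\ \mathcal V_N\ \le\ C\,\Gamma\,\mathfrak S_N\log(2N).$$
*For $\mathcal W=\mathcal W_\varphi$ we have $\mathfrak S_N\asymp\mathfrak R_N\asymp(B-b)\mathfrak D_N$, so adversarial domains cost at most a logarithm more than random ones.*

*Proof.* See Appendix D.

### 3.5 Examples and Finite Demonstrations

**Proposition 1.** *Let $[b,B]=[1,2]$, and let $\nu$ be uniform on $Z$.*

1. *Let $\mathcal W=[1,2]^Z$ and $\mathcal P=\{P\le\chi\nu\}$, where the integer $\chi\le N$ divides $|Z|$. Then $\mathcal E_N\asymp\Gamma\sqrt{\chi/N}$.*
2. *Let $\mathcal W=[1,2]^Z$ and $\mathcal P=\{P:\mathrm{KL}(P\|\nu)\le I\}$, where $1\le I\le\log N$ and $N$ divides $|Z|$. Then $\mathcal E_N\asymp\Gamma I/\log N$.*
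3. *Let $Z$ be the set of centers of the dyadic cubes of side $2^{-n}$ in $[0,1]^d$, with $d\ge3$. Let $\mathcal W$ be the weights that are 1-Lipschitz for $\ell_\infty$, and let $\mathcal P=\{P\le\chi\nu\}$ with $\chi=2^{Jd}\le N$ for an integer $0\le J\le n$. Then $\mathfrak R_N\asymp_d\chi^{1/2-1/d}/\sqrt N$.*

*Remark 3.* In case 2, the number of domains needed is exponential in the inverse accuracy. In case 3, smoothness alone gives $N^{-1/d}$ and overlap alone gives $\sqrt{\chi/N}$. The true rate is better than both when $1\ll\chi\ll N$.

**Proposition 2.** *Suppose Assumptions 1 and 2 hold and $\mathcal W$ contains a sup-norm $\eta$-net of size at most $e^p$. Replace each training distribution by $m$ independent demonstrations, and minimize the resulting objective over the net. The excess risk is at most*
$$\Delta_N+C\,\Gamma\Big(\eta+\frac B{\sqrt m}+B\sqrt{\frac p{Nm}}\Big).$$

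The raw capacity $p$ can thus be paid for with demonstrations, which need no preference labels. Both propositions are proved in Appendix E.

## 4 Conclusion

The number of domains needed to meta-learn an RM is governed by linear probes of the reward weights. This holds for every reward class and domain family, and for both random and adversarial domains. For unrestricted rewards, overlap alone determines the rate. The optimal logarithmic factors in Theorems 1 and 3 remain open.

## A Supporting Lemmas

We use the following published results.

**(F1) Khintchine and Davis.** For a fixed vector $x$, $\|x\|/\sqrt2\le\mathbb E|\langle\varepsilon,x\rangle|\le\|x\|$. If each $x_t$ is a function of $\varepsilon_{<t}$, then $\mathbb E|\langle\varepsilon,x\rangle|\le C\,\mathbb E\|x\|$.

**(F2) Comparison and Dudley's bound** [9]. For bounded $U\subset\mathbb R^N$, $\mathrm{Rad}(U)\le\sqrt{\pi/2}\,\omega(U)$. A $\lambda$-Lipschitz map increases $\omega$ by a factor of at most $\lambda$. For $\gamma_0>0$,
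$$\mathrm{Rad}(U)\le C\Big(\gamma_0\sqrt N+\int_{\gamma_0}^\infty\sqrt{\log\mathrm{Pack}(U,\gamma)}\,d\gamma\Big).$$

**(F3) Talagrand's convex hull theorem** [10]. If $V\ni0$ is a finite subset of a Euclidean space, there are vectors $u_1,u_2,\dots$ with $\|u_k\|^2\le C\,\omega(V)^2/\log_2(k+1)$ and $V\subseteq\mathrm{conv}\{0,u_1,u_2,\dots\}$.

**(F4) Rudelson and Vershynin** ([11, Theorem 1.2] with Dudley's bound). Say that $U\subset\mathbb R^N$ *$\gamma$-shatters* a set of coordinates if there are levels $\lambda_i$ such that, for all signs $s_i$, some $u\in U$ has $s_i(u_i-\lambda_i)\ge\gamma$ on that set. If $v(\gamma)$ is the largest size of such a set, then $\mathrm{Rad}(U)\le C\sqrt N\int_0^\infty\sqrt{v(\gamma)}\,d\gamma$.

**(F5) Rakhlin, Sridharan and Tewari** [12]. In an online game with finitely many actions and uniformly bounded losses, the minimax expected regret is at most $2\sup\mathbb E\max_w\sum_t\varepsilon_th_t(w)$. The supremum is over admissible losses $h_t$ depending on $\varepsilon_{<t}$.

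**Lemma 1.** *Let $\theta,\theta'$ minimize differentiable functions $F,F'$ on a convex set, with $F$ $\mu$-strongly convex. Then $\mu\|\theta-\theta'\|\le\|\nabla F(\theta')-\nabla F'(\theta')\|$.*

*Proof.* Strong convexity and the two optimality conditions give
$$\mu\|\theta'-\theta\|^2\le\langle\nabla F(\theta')-\nabla F(\theta),\theta'-\theta\rangle\le\langle\nabla F(\theta')-\nabla F'(\theta'),\theta'-\theta\rangle.\qquad\square$$

For a bounded class $U$ of functions on a set $X$, put $R_k(U)=\sup_{x_1,\dots,x_k}\mathbb E\sup_{u\in U}\sum_i\varepsilon_iu(x_i)$. Define $S_k(U)$ likewise, with $x_i$ depending on $\varepsilon_{<i}$. When $X$ is the set of probes and $U=\mathcal W$, we write $R_k=k\mathfrak R_k$ and $S_k=k\mathfrak S_k$.

**Lemma 2.** *$R_k(U)$ is nondecreasing in $k$, and $R_k(U)\le2\sqrt{k/N}\,R_N(U)$ for $k\le N$. The same holds for $S_k(U)$.*

*Proof.* Monotonicity is Jensen's inequality. Next, repeat each point $m$ times. The sum of the $m$ signs of a block is a uniform sign times an independent magnitude, if ties are broken by the block's first sign. The magnitude has mean at least $\sqrt{m/2}$ by (F1). Averaging over magnitudes gives $R_{mk}(U)\ge\sqrt{m/2}\,R_k(U)$. For $S_k$, choose each point using the signs of the earlier blocks. Take $m=\lfloor N/k\rfloor$. $\square$

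Finally, fix tasks $T_1,\dots,T_N$ and combine their inner problems:
$$F_w(\theta)=\sum_iF_{T_i}(w,\theta_i)\ \text{ on }\ \prod_i\Theta_i,\qquad \theta(w)=(\theta_{T_i}(w))_{i\le N}.$$
Let $\mathcal S=\{\theta(w):w\in\mathcal W\}$ and $\mathcal U=\{(h_{T_i}(w))_{i\le N}:w\in\mathcal W\}$. Then $\mathcal U$ is a $2M$-Lipschitz image of $\mathcal S$. By symmetrization,
$$\Delta_N\le\frac2N\sup_{T_1,\dots,T_N}\mathrm{Rad}(\mathcal U).\tag{1}$$

## B Proof of the Main Theorem

### B.1 Useful Lemmas

We describe $\theta(w)$ by running stochastic gradient descent on unbiased gradient estimates that cost a few bits each. This combines Maurey's sampling argument [13], unbiased gradient quantization [14], and the statistical-query view of convex optimization [15]. The main point is that (F3) supplies a quantizer whose error is of the order of the Gaussian width.

**Lemma 3.** *Let $V\ni0$ be a finite subset of a Euclidean space. There are vectors $X_0,X_1,\dots$, depending only on $V$, such that each $v\in V$ admits a random index $K$ with*
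$$\mathbb EX_K=v,\qquad \mathbb E\|X_K\|^2\le C\,\omega(V)^2,\qquad \mathbb E\log_2(K+1)\le1 .$$
*Any index satisfying the last inequality has entropy at most 3 bits.*

*Proof.* By (F3), write $v=\sum_{k\ge1}\lambda_ku_k$ with $\lambda_k\ge0$ and $\sum_k\lambda_k\le1$. Put $X_0=0$ and $X_k=\log_2(k+1)\,u_k$. Let $\Pr(K=k)=\lambda_k/\log_2(k+1)$ for $k\ge1$, with the remaining mass at $0$. The three properties follow directly. Since $\sum_{k\ge0}\frac1{2(k+1)^2}<1$, the entropy is at most $\mathbb E\log_2\big(2(K+1)^2\big)\le3$. $\square$

The next lemma does not use linearity in $w$, so it applies to other bilevel problems as well.

**Lemma 4.** *Let $(F_w)_{w\in\mathcal W}$ be continuously differentiable functions on a compact convex set, with $\omega(\{\nabla F_w(\theta):w\in\mathcal W\})\le\omega_0$ for every $\theta$. Suppose one of the following holds.*

*(i) Each $F_w$ is $\mu$-strongly convex, $\theta(w)$ is its minimizer, and $\kappa=1/\mu$.*

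*(ii) Each $\nabla F_w$ is $L$-Lipschitz, $\theta(w)$ results from $D$ projected gradient steps of size $\alpha$ from a common point, and $\kappa=\alpha De^{\alpha DL}$.*

*Then $\mathcal S=\{\theta(w):w\in\mathcal W\}$ has diameter at most $C\kappa\omega_0$, and for all $\gamma>0$,*
$$\log\mathrm{Pack}(\mathcal S,\gamma)\le C(\kappa\omega_0/\gamma)^2 .$$

*Proof.* A set $\{v,v'\}$ has width $\|v-v'\|/\sqrt{2\pi}$, so $\|\nabla F_w-\nabla F_{w'}\|\le\sqrt{2\pi}\,\omega_0$ everywhere. In case (i), Lemma 1 gives the diameter bound. In case (ii), it follows because the distance between two runs satisfies $e_{t+1}\le(1+\alpha L)e_t+\alpha\sqrt{2\pi}\,\omega_0$.

Let $\theta(w_1),\dots,\theta(w_n)$ be $\gamma$-separated, with $n\ge2$. Then $\gamma\le C\kappa\omega_0$. Let $W$ be uniform on $\{w_1,\dots,w_n\}$. For each $\theta$, fix the vectors of Lemma 3 for
$$V(\theta)=\{\nabla F_{w_j}(\theta)-\nabla F_{w_1}(\theta):j\le n\}.$$

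We run $D$ noisy steps, where $D$ is still to be chosen in case (i). Fix $q>0$, and let $n_1,\dots,n_D$ be independent Poisson variables of mean $q/D$, independent of $W$. At step $t$, draw $n_t$ conditionally independent indices $K_{t,j}$ for the vector $\nabla F_W(\theta_t)-\nabla F_{w_1}(\theta_t)\in V(\theta_t)$. With $\Pi$ the projection onto the parameter set, put
$$\hat g_t=\nabla F_{w_1}(\theta_t)+\frac Dq\sum_{j\le n_t}X_{K_{t,j}},\qquad \theta_{t+1}=\Pi(\theta_t-\alpha_t\hat g_t).$$
Given $W$ and the past, $\hat g_t$ has mean $\nabla F_W(\theta_t)$ and total variance at most $C\omega_0^2D/q$.

*Case (i).* Start at any fixed $\theta_1$ and take $\alpha_t=1/(\mu t)$. Let $G=\max_{j,\theta}\|\nabla F_{w_j}(\theta)\|$, $s^2=G^2+C\omega_0^2D/q$ and $\delta_t=\mathbb E\|\theta_t-\theta(W)\|^2$. Strong convexity gives
$$\delta_{t+1}\le(1-2/t)\,\delta_t+s^2/(\mu t)^2 .$$
By induction, $\delta_{t+1}\le s^2/(\mu^2t)$. Taking $D$ large removes the dependence on $G$ and yields
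$$\mathbb E\|\theta_{D+1}-\theta(W)\|^2\le C\kappa^2\omega_0^2/q.\tag{2}$$

*Case (ii).* Start at the common point and take $\alpha_t=\alpha$. The mean squared distance $\delta_t$ to the exact run satisfies $\delta_1=0$ and $\delta_{t+1}\le(1+\alpha L)^2\delta_t+C\alpha^2\omega_0^2D/q$. This again gives (2).

Choose $q=C'(\kappa\omega_0/\gamma)^2$ so that (2) is at most $\gamma^2/8$. By Markov's inequality, $\theta_{D+1}$ then identifies $W$ with probability at least $1/2$.

The point $\theta_{D+1}$ is a function of the counts and the indices alone. The counts are independent of $W$. Given the counts, each index has entropy at most 3 bits, and the expected number of indices is $q$. The mutual information between $W$ and $\theta_{D+1}$ is therefore at most $3q$ bits. Fano's inequality gives $\log_2n\le6q+2$. The additive term is absorbed because $\gamma\le C\kappa\omega_0$. $\square$

**Lemma 5.** *Let $a$ be a probe, $I$ a compact interval, $s=\pm1$ and $\delta>0$. There is a task with $\Theta=I$ that satisfies Assumptions 1 and 2 and depends on $s$ only through $Q$. As $\delta\to0$, uniformly in $w$ and $\theta$,*
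$$\theta_T(w)\to\Pi_I\Big(\frac M{2\mu}\,a(w)\Big),\qquad f_T(\theta)-\log(1/\delta)\to-sM\theta .$$

*Proof.* Let $a$ be given by $(P,\psi)$, and take $\Omega(\theta)=\mu\theta^2/2$. For each prompt in $Z$, add a spare response $\bot$ and set
$$\pi_\theta(y|x)\propto\delta\,e^{M\psi(x,y)\theta/2}\quad\text{for }(x,y)\in Z,\qquad \pi_\theta(\bot|x)\propto1 .$$
Add two prompts $x_\pm$, each with two responses, such that $\pi_\theta(y|x_\pm)/\pi_\theta(y'|x_\pm)=\delta e^{\pm M\theta}$. Let $Q$ be the point mass at $(x_s,y\succ y')$.

For each prompt, the logits are affine with slopes differing by at most $M$. Both assumptions follow. On $Z$ we have $\ell'(\theta;z)\to-M\psi(z)/2$ uniformly, so Lemma 1 gives the first limit. The second follows from $f_T(\theta)=\log(1+\delta^{-1}e^{-sM\theta})$. $\square$

**Lemma 6.** *Let $U$ be a bounded class on a finite set, and let $x_1,\dots,x_N$ attain $R_N(U)$. Give $8N$ items $(i,j)$, $i\le N$, $j\le8$, independent uniform signs $s_{ij}$. Put $G(u)=\frac1{8N}\sum_{i,j}s_{ij}u(x_i)$. If a learner sees $N$ uniformly drawn items with their signs and outputs $\hat u\in U$, then*
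$$\mathbb E\Big[\sup_UG-G(\hat u)\Big]\ge\frac{R_N(U)}{8N}.$$

*Proof.* The proof of Lemma 2 with $m=8$ gives $\mathbb E\sup_UG\ge2R_N(U)/(8N)$. Unseen signs contribute nothing to $\mathbb EG(\hat u)$. At most $N$ items are seen, and they are chosen independently of the signs. Hence $\mathbb EG(\hat u)\le R_N(U)/(8N)$. $\square$

### B.2 Proof of Theorem 1

If $\mathfrak R_N=0$, all weights agree almost surely under each $P\in\mathcal P$, and the upper bound is trivial. For the lower bounds, take $\Theta$ to be a single point. Assume now that $\mathfrak R_N>0$.

**Upper bound.** Consider the combined problem of Appendix A. Fix $\theta$, write $g=(g_1,\dots,g_N)$, and let $\xi_i(z)=\langle g_i,\nabla\ell_i(\theta_i;z)\rangle/M$. Then
$$\omega(\{\nabla F_w(\theta):w\in\mathcal W\})=M\,\mathbb E\sup_w\sum_i\mathbb E_{P_i}[w\,\xi_i].$$
Each $\xi_i(z)$ is a centered Gaussian of variance at most 1. Clip it to $[-\tau,\tau]$, where $\tau^2=2\log(2NB/\mathfrak R_N)$.

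The clipped functions are independent across $i$ and symmetric, so we may multiply them by independent signs. Conditionally on the functions, each defines $\tau$ times a probe. They thus contribute at most $\tau R_N$. The remainders contribute at most $NBe^{-\tau^2/2}\le R_N$. Hence Lemma 4 applies with $\omega_0=CM\tau R_N$.

It follows that, for $\rho=CM\kappa\omega_0$, the set $\mathcal U$ has diameter at most $\rho$ and $\sqrt{\log\mathrm{Pack}(\mathcal U,\gamma)}\le\rho/\gamma$. By (F2) with $\gamma_0=\rho/\sqrt N$,
$$\mathrm{Rad}(\mathcal U)\le C\rho\log(2N)\le C\,M^2\kappa\,\tau\,R_N\log(2N).$$
With (1), this proves both versions of the upper bound.

**Lower bound on $\mathcal E_N$.** Take $I=[-MB/2\mu,\,MB/2\mu]$ in Lemma 5. Up to an additive constant and a uniform $o(1)$ term, $h_T(w)=-\frac\Gamma2\,s\,a(w)$.

Apply Lemma 6 to $\mathcal W$ viewed as a class on a finite set of probes. Use the uniform meta-distribution on the $8N$ resulting tasks. The excess risk is $\frac\Gamma2(\sup G-G(\hat w))+o(1)$, and some choice of signs makes it at least its average. Let $\delta\to0$ and take the supremum over finite sets of probes. This gives $\mathcal E_N\ge\Gamma\mathfrak R_N/16$.

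**Lower bound on $\mathcal E_N^{\rm any}$.** Choose $N$ probes whose value vectors $(a_i(w))_i$ have Rademacher average at least $R_N/2$. Let $v(\gamma)$ be as in (F4), and put $\rho=\sup_\gamma\gamma\sqrt{v(\gamma)/N}$. We have $v\le N$, and $v(\gamma)=0$ for $\gamma>R_1$. Lemma 2 gives $R_1\le2\sqrt N\,\mathfrak R_N$. So for $0<\gamma_0\le\mathfrak R_N$,
$$\mathfrak R_N\le C\Big(\gamma_0+\rho\log\frac{2\sqrt N\,\mathfrak R_N}{\gamma_0}\Big).$$
Taking $\gamma_0=c\,\mathfrak R_N$ shows that $\rho\ge c\,\mathfrak R_N/\log(2N)$.

Now take $k\le N$ probes that are $\gamma$-shattered at levels $\lambda_i$. For the $i$th one, use Lemma 5 with $I_i=\frac M{2\mu}[\lambda_i-\gamma,\lambda_i+\gamma]$. A test-time rule does not see $Q$, so its mean output has the form $\frac M{2\mu}(\lambda_i+u_i)$ for some $u\in[-\gamma,\gamma]^k$. Its limiting loss is $-\frac\Gamma2su_i$ plus a term independent of $u$.

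By shattering, rewards in $\mathcal W$ realize every vertex of this cube in the limit $\delta\to0$. They therefore attain the best value of any linear objective on it. By Lemma 2, the cube satisfies $R_N([-\gamma,\gamma]^k)\ge\frac12\sqrt{N/k}\cdot k\gamma$. Lemma 6 now gives $\mathcal E_N^{\rm any}\ge\frac\Gamma{32}\gamma\sqrt{k/N}$. Hence $\mathcal E_N^{\rm any}\ge\Gamma\rho/32$. $\square$

## C Proof of Theorem 2

To avoid logarithms we bound $\omega(\mathcal S)$ directly. The Gaussian shift below is related to the change of variables used for objective perturbation in differential privacy [16].

**Lemma 7.** *Let $\theta^1,\dots,\theta^n$ be distinct points, and let $y^1,\dots,y^n$ satisfy $\langle y^j-y^k,\theta^j-\theta^k\rangle\ge0$ for all $j,k$. Let $J=\arg\max_j\langle g,\theta^j\rangle$. Then*
$$\mathbb E\langle g,y^J\rangle\ge0,\qquad \mathbb E\big(-\langle g,y^J\rangle\big)_+\le e^{-1/2}\max_j\|y^j\| .$$

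*Proof.* Let $O_j$ be the open cone on which $j$ is the unique maximizer. These cones cover almost every $g$. For $s>0$, $x\in O_j$ and $x'\in O_k$ with $j\ne k$,
$$\big\langle(x+sy^j)-(x'+sy^k),\ \theta^j-\theta^k\big\rangle>0 .$$
The translates $O_j+sy^j$ are therefore disjoint. Their Gaussian measures sum to at most 1, which reads
$$\mathbb E\exp\big(-s\langle g,y^J\rangle-s^2\|y^J\|^2/2\big)\le1 .$$
With $m=\max_j\|y^j\|$, we get $\mathbb Ee^{-s\langle g,y^J\rangle}\le e^{s^2m^2/2}$. Jensen's inequality and $s\to0$ give the first claim. The second is trivial if $m=0$. Otherwise use $x_+\le e^{sx-1}/s$ with $s=1/m$. $\square$

**Upper bound.** For each value $v$ of $\varphi$, define
$$G_v(\theta)=\big(\mathbb E_{P_i}[\mathbf 1_{\varphi(z)=v}\nabla\ell_i(\theta_i;z)]\big)_{i\le N}.$$
This is the gradient of a convex function, and $\|G_v\|\le M\big(\sum_iP_i(\varphi=v)^2\big)^{1/2}$.

Take distinct points $\theta^j=\theta(w^j)$ of $\mathcal S$, for $j\le n$, and put $y^j=-\sum_v(w^j(v)-b)\,G_v(\theta^j)$. Then $\nabla F_{w^j}(\theta^j)=\nabla F_b(\theta^j)-y^j$, where $F_b$ has constant weight $b$. Adding the optimality conditions of $\theta^j$ and $\theta^k$ gives
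$$\langle y^j-y^k,\theta^j-\theta^k\rangle\ge\langle\nabla F_b(\theta^j)-\nabla F_b(\theta^k),\theta^j-\theta^k\rangle\ge\mu\|\theta^j-\theta^k\|^2 .$$
Apply the first claim of Lemma 7 to $y^j-\mu\theta^j$, and the second to each family $G_v(\theta^j)$:
$$\mu\,\mathbb E\langle g,\theta^J\rangle\le\mathbb E\langle g,y^J\rangle\le(B-b)\sum_v\mathbb E\big(-\langle g,G_v(\theta^J)\rangle\big)_+\le e^{-1/2}(B-b)\,MN\mathfrak D_N .$$
Taking the supremum over finite subsets bounds $\mu\,\omega(\mathcal S)$. By (1) and (F2), $\Delta_N\le4\sqrt{\pi/(2e)}\,\Gamma(B-b)\mathfrak D_N$, and the constant is less than 4.

**Lower bound.** Maximizing over each $w(v)$ separately gives
$$\mathbb E\sup_{w\in\mathcal W_\varphi}\sum_i\varepsilon_ia_i(w)=\frac{B-b}2\sum_v\mathbb E\Big|\sum_i\varepsilon_i\,\mathbb E_{P_i}[\psi_i\mathbf 1_{\varphi=v}]\Big|.\tag{3}$$
By (F1), with $\psi_i=1$ for the left inequality,
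$$\frac{B-b}{2\sqrt2}\,\mathfrak D_N\le\mathfrak R_N\le\frac{B-b}2\,\mathfrak D_N.\tag{4}$$
Theorem 1 finishes the proof, since $32\sqrt2<46$. $\square$

## D Proof of Theorem 3

Identity (3) also holds when $a_i$ depends on $\varepsilon_{<i}$. Davis's inequality and (4) then give the statement about $\mathcal W_\varphi$.

For the lower bound, the adversary plays the task of Lemma 5 with probe $a_t(\varepsilon_{<t})$, a fresh sign $s=\varepsilon_t$, and $I=[-MB/2\mu,\,MB/2\mu]$. Up to a common constant, the limiting loss is $-\frac\Gamma2\varepsilon_ta_t(w)$. The learner's expected loss is zero, so the regret can be made arbitrarily close to $\Gamma S_N/2$.

For the upper bound, fix $w_0\in\mathcal W$. Lemma 1 gives
$$|h_T(w)-h_T(w')|\le2\Gamma\,\mathbb E_P|w-w'|\le4\Gamma S_1\qquad(w,w'\in\mathcal W).\tag{5}$$
We may thus assume $S_N>0$, and apply (F5) to the losses $h_T-h_T(w_0)$ on arbitrarily fine nets of $\mathcal W$.

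Fix tasks $T_t$ depending on $\varepsilon_{<t}$, and write $h_t=h_{T_t}$. Let $W=W(\varepsilon)\in\mathcal W$ maximize $\sum_t\varepsilon_th_t(w)$. It remains to show that
$$\mathbb E\sum_t\varepsilon_th_t(W)\le C\,\Gamma S_N\log(2N).\tag{6}$$
We use a Burkholder-type potential [17] and chaining of information [18]. See [12,19] for chaining bounds on Lipschitz compositions in the sequential setting.

**Step 1: a potential.** Fix $k\le N$ and put $c_k=2S_N/\sqrt{kN}$. By Lemma 2, $S_k\le kc_k$. For a linear functional $x$, define
$$\Phi(x)=\sup\ \mathbb E\Big[\max_{w\in\mathcal W}\Big(x+\sum_{j\le\tau}\varepsilon'_ja_j\Big)(w)-c_k\tau\Big].$$
Here $\varepsilon'_j$ are fresh signs, and the supremum is over predictable probes $a_j$ and bounded stopping times $\tau\ge0$.

The function $\Phi$ is convex, and $\Phi(x)\ge\max_{\mathcal W}x$. Cutting the sum into blocks of length $k$ gives
$$\Phi(0)\le\sup_\tau\big(S_k\,\mathbb E\lceil\tau/k\rceil-c_k\,\mathbb E\tau\big)\le kc_k ,$$
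so $\Phi$ is finite. Prepending one step gives $\frac12\Phi(x+a)+\frac12\Phi(x-a)\le\Phi(x)+c_k$ for every probe $a$.

If $\xi\in[-1,1]$, then $x+\xi a$ is the convex combination of $x+a$, $x-a$ and $x$ with weights $\xi_+$, $\xi_-$ and $1-|\xi|$. For $\xi$ of mean zero this yields
$$\mathbb E\,\Phi(x+\xi a)\le\Phi(x)+c_k\,\mathbb E|\xi|.\tag{7}$$

**Step 2: asking about $W$.** Let $H(p)$ be the binary entropy in nats. An observer sees $\varepsilon_1,\varepsilon_2,\dots$ in order. Before seeing $\varepsilon_t$, she looks for an event $A\subseteq\{\pm1\}^N$ and a probe $a$ such that, under her current conditional law,
$$\mathrm{Cov}(\mathbf 1_A,a(W))>2c_k\,H(\Pr A).$$
If such a pair exists, she selects one by a fixed rule, learns $\mathbf 1_A$, and repeats. Each answer strictly shrinks a finite set of possibilities, so she stops.

For her $j$th question, let $p_j$ be the conditional probability of $A_j$, and let $\xi_j=\mathbf 1_{A_j}-p_j$. The conditional mean of $|\xi_j|$ is $2p_j(1-p_j)\le H(p_j)$. With $\mathcal H_k=\mathbb E\sum_jH(p_j)$, the selection rule and (7) give
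$$2c_k\mathcal H_k\le\mathbb E\sum_j\xi_ja_j(W)\le\mathbb E\,\Phi\Big(\sum_j\xi_ja_j\Big)\le kc_k+c_k\mathcal H_k .$$
Hence $\mathcal H_k\le k$.

**Step 3: predicting the loss.** Condition on her knowledge when she stops asking in round $t$. She knows $T_t$. Let $\bar W\in[b,B]^Z$ be the conditional mean of $W$.

For a probe $a$ and $x>0$, put $X=a(W-\bar W)$ and $p=\Pr(X>x)$. Since she has stopped, $xp\le2c_kH(p)\le2c_k\,p\log(e/p)$. Thus $p\le e^{1-x/(2c_k)}$. The same holds for $-a$, so
$$\mathbb E\,a(W-\bar W)^2\le Cc_k^2\quad\text{for every probe }a.\tag{8}$$

We pass to vectors by the standard proof of the little Grothendieck inequality. Put $\Psi(z)=\nabla\ell_t(\theta_{T_t}(\bar W);z)/M$. Let $a_g$ be the probe on $P_t$ with $\psi_g(z)=\|\Psi(z)\|\,\mathrm{sign}\langle g,\Psi(z)\rangle$. Since $\mathbb E_g[g\,\psi_g(z)]=\sqrt{2/\pi}\,\Psi(z)$, Bessel's inequality gives
$$\|\mathbb E_{P_t}[u\Psi]\|^2\le\tfrac\pi2\,\mathbb E_g\,a_g(u)^2\quad\text{for all }u\in\mathbb R^Z .$$
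Combine this with Lemma 1 and (8). Her prediction $\hat h_t^k=h_t(\bar W)$ then satisfies
$$\mathbb E\big(h_t(W)-\hat h_t^k\big)^2\le C\,\Gamma^2c_k^2.\tag{9}$$

**Step 4: chaining.** Run separate observers for $k=1,2,4,\dots,k_*$, where $N/2<k_*\le N$. Let $Y_t$ collect the answers that observers $k$ and $2k$ receive in round $t$. The chain rule for Shannon entropy $\mathrm H$ gives
$$\sum_t\mathrm H(Y_t\mid\varepsilon_{<t},Y_{<t})\le\mathcal H_k+\mathcal H_{2k}\le3k .$$
All answers are functions of $\varepsilon$, so $\mathrm H(\varepsilon,Y)=N\log2$. Hence $\sum_t\big(\log2-\mathrm H(\varepsilon_t\mid\varepsilon_{<t},Y_{\le t})\big)\le3k$. By Pinsker's inequality, $m_t=\mathbb E[\varepsilon_t\mid\varepsilon_{<t},Y_{\le t}]$ satisfies $\mathbb E\sum_tm_t^2\le6k$.

Both predictions are functions of $(\varepsilon_{<t},Y_{\le t})$. Cauchy–Schwarz and (9) give
$$\mathbb E\sum_t\varepsilon_t\big(\hat h_t^{2k}-\hat h_t^k\big)=\mathbb E\sum_tm_t\big(\hat h_t^{2k}-\hat h_t^k\big)\le C\sqrt{kN}\,\Gamma c_k\le C\,\Gamma S_N .$$
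By (5) and $S_1\le c_1$, the same argument bounds the first link, $\hat h_t^1-h_t(w_0)$. Also $\mathbb E\sum_t\varepsilon_th_t(w_0)=0$. Finally, (9) gives $\mathbb E\sum_t|h_t(W)-\hat h_t^{k_*}|\le CN\Gamma c_{k_*}\le C\,\Gamma S_N$. Summing the links proves (6). $\square$

## E Proofs of the Propositions

**Proof of Proposition 1.** In cases 1 and 2, Theorem 2 reduces the claim to computing $\mathfrak D_N$.

*Case 1.* By Cauchy–Schwarz,
$$\sum_z\Big(\sum_iP_i(z)^2\Big)^{1/2}\le\Big(\sum_{i,z}\frac{P_i(z)^2}{\nu(z)}\Big)^{1/2}\le\sqrt{N\chi}.$$
This also holds for sub-probability measures. For the lower bound, split $Z$ into $\chi$ equal blocks and use the uniform distribution on each block at least $\lfloor N/\chi\rfloor$ times.

*Case 2.* Each $P\in\mathcal P$ gives mass at most $2(I+1)/\log N$ to the set $\{P>\sqrt N\nu\}$. By case 1, the remaining mass contributes at most $N^{-1/4}$. So $\mathfrak D_N\le CI/\log N$.

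Conversely, split $Z$ into $N$ equal blocks $Z_i$, and let $P_i=(1-t)\nu+t\,\nu(\cdot\mid Z_i)$ with $t=I/\log N$. Convexity gives $\mathrm{KL}(P_i\|\nu)\le I$. Moreover $\mathfrak D_N\ge\frac1N\sum_iP_i(Z_i)\ge t$.

*Case 3.* Let $w_j$ average $w$ over the dyadic cubes of side $2^{-j}$, and write
$$w=w_0+\sum_{j=1}^J(w_j-w_{j-1})+(w-w_J).$$
The term of level $j$ is bounded by $2^{1-j}$ and depends on a representation with $2^{jd}$ values. For such a representation, Cauchy–Schwarz gives $\mathfrak D_N\le\sqrt{2^{jd}/N}$. The last term is bounded by $2^{-J}$. Applying (4) to each term, and case 1 to the last,
$$\mathfrak R_N\le C\sum_{j=0}^J2^{-j}\sqrt{2^{jd}/N}\le C\,2^{-J}\sqrt{\chi/N}.$$

Conversely, take the uniform distributions on the $\chi$ cubes $A$ of side $2^{-J}$, with $\psi=1$. For all signs $s_A$, the function $\frac32+\sum_As_A\,\mathrm{dist}_\infty(z,A^c)$ lies in $\mathcal W$. Each bump has mean at least $c_d2^{-J}$ on its cube. Thus $R_\chi\ge c_d\,\chi\,2^{-J}$, and Lemma 2 gives the matching bound. $\square$

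**Proof of Proposition 2.** Let $\hat P_i$ be the empirical distributions, and let $\widetilde{\mathbf L}$ be the objective computed from them. By Lemma 1,
$$|\widetilde{\mathbf L}(w)-\widehat{\mathbf L}(w)|\le\frac{2M}{\mu N}\sum_i\big\|(\mathbb E_{\hat P_i}-\mathbb E_{P_i})[w(z)\nabla\ell_i(\theta_{T_i}(w);z)]\big\| .$$
Condition on the tasks and fix $w$. The right side has mean at most $2\Gamma B/\sqrt m$, and changing one demonstration changes it by at most $4\Gamma B/(Nm)$. By the bounded differences inequality, its maximum over the net has mean at most $C\,\Gamma B\big(m^{-1/2}+\sqrt{p/(Nm)}\big)$. By (5), restricting to the net costs at most $2\Gamma\eta$. The output thus minimizes $\widehat{\mathbf L}$ over $\mathcal W$ up to the stated additional term in expectation, which proves the claim. $\square$
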